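\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\hK}{\hat{\mathscr{K}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Hybrid Regularisation\\ Improves on Tikhonov Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In functional linear regression with a Gaussian covariate, the Tikhonov estimator can be improved by exempting a few leading principal components from the penalty. Chakraborty and Panaretos proved this by way of oracle estimators and a perturbation analysis of the whole spectrum. We give a direct proof of about a page. In the empirical eigenbasis the two estimators differ in finitely many coordinates, so the ill-posed part of the problem cancels from the comparison. What remains is handled by a scalar identity, a chi-squared moment and the law of large numbers. The argument also proves more. It needs no decay conditions on the eigenvalues or the slope, it gives the exact leading constant of the gain, and it allows ridge parameters of order $n^{-\gamma}$ for every $0<\gamma<1$, whereas the original range lies below $1/3$. It adapts to discretely observed and to non-Gaussian covariates.

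\medskip
\noindent\textbf{MSC subject classifications:} Primary 62J07; secondary 62R10, 62H25.

\noindent\textbf{Keywords and phrases:} functional data analysis, mean squared error, principal component analysis, ridge regression, Tikhonov regularisation.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Functional Regression and Hybrid Regularisation}

Suppose that $(y_1,X_1),\ldots,(y_n,X_n)$ are independent copies of a pair $(y,X)$ satisfying
\begin{equation}\label{model}
y=\mu+\ip{X}{\beta}+\epsilon .
\end{equation}
Here $X$ is a random element of a real separable Hilbert space $\mathcal H$, and the error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$. Since the covariance operator of $X$ is compact, the slope $\beta\in\mathcal H$ cannot be estimated stably without regularisation. Tikhonov regularisation, or ridge regression (\citet{HK70}), adds a number $\rho>0$ to every empirical eigenvalue before inverting. Spectral truncation inverts the leading eigenvalues and discards the others. Convergence rates for both methods were obtained by \citet{HH07}.

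\citet{CP16} proposed a hybrid, which inverts the first $r$ empirical eigenvalues as they are and adds $\rho$ to the rest. Their main result, Theorem 3 of that paper,\footnote{The work was later published as \cite{CP19}. Our theorem numbers, and our description of the proof, refer to the arXiv version \cite{CP16}.} concerns Gaussian $X$ and $\rho\sim cn^{-\gamma}$. It says that the mean squared error of the hybrid is eventually smaller than that of the Tikhonov estimator by at least a constant multiple of $n^{-2\gamma}$, unless $\beta$ is orthogonal to the first $r$ population eigenfunctions. The theorem assumes polynomial decay of the eigenvalues and of the coefficients of $\beta$, and an upper bound on $\gamma$ that depends on these decay rates.

\subsection{Oracle vs Direct Comparison and Our Contributions}

The proof in \cite{CP16} first computes the risks of two oracle estimators, which use the true covariance operator. It then shows that each empirical risk is within $o(\rho^2)$ of its oracle counterpart. This second step splits the error into eight terms and controls them by fourth-order moment expansions and contour integrals of resolvents. Those terms involve the entire spectrum, which is why the decay conditions and the bound on $\gamma$ are needed. We know of no other proof.

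We subtract the two losses \emph{before} approximating anything. All but $r$ empirical coordinates then cancel exactly, and neither risk has to be evaluated. After averaging over the errors, two facts about the design suffice: the empirical covariance is consistent, and the reciprocal of its $r$th eigenvalue has a bounded fourth moment. The outcome is an expansion of the risk difference (Theorem \ref{main}) that contains the theorem of Chakraborty and Panaretos (Corollary \ref{cp}).

Coordinatewise comparison is classical for a fixed design, and we claim no novelty for it. It goes back to \citet{HK70}, and \citet{DFKU13} use it to compare ridge with principal component regression. Closest to our setting, \citet{RHF12} compare ridge with estimators that penalise the leading singular directions and the remaining ones differently. \citet{LF14} observe that leaving $r$ leading components unshrunk costs only $O(r/n)$ in fixed-design prediction variance. The chi-squared calculation below is the usual one for the diagonal of an inverse Wishart matrix (\citet[Section 3.2]{Mu82}); see \citet{Mo22} for the role of such negative moments in random-design least squares. Recent random-design comparisons with ridge (\citet{WBKLY25}, \citet{KFBLW26}) bound prediction risks up to constant factors, which does not determine the sign of a risk difference. Our contribution is to show that the fixed-design calculation, with the two facts above, yields the full random-design theorem and extends it.

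Section \ref{prelim} fixes notation and Section \ref{motivation} gives the scalar identity. The results are stated in Section \ref{hybrid}, and in Section \ref{discrete} for discrete observations. Section \ref{proofs} contains the proofs, and the Appendix removes Gaussianity. The original theorem requires only Section \ref{prelim}, identity \eqref{scalar}, Lemma \ref{inverse}, and the proofs of Theorem \ref{main} and Corollary \ref{cp}. No result of \cite{CP16} is used.

\section{Preliminaries}\label{prelim}

We write $(f\otimes g)h=\ip{g}{h}f$, and $\mathscr I$ for the identity. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_{HS}$. The risk of an estimator $\delta$ is $\MSE(\delta)=\E\|\delta-\beta\|^2$, and $\E_X$ denotes expectation over the errors with $X_1,\ldots,X_n$ held fixed.

The covariate will always be centred, with $\E\|X\|^4<\infty$. Its covariance $\K=\E(X\otimes X)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and orthonormal eigenfunctions $\phi_j$. Let $\bar X$ be the sample mean. Expanding the norms and using independence gives
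\begin{equation}\label{moments}
\E\Big\|\frac1n\sum_{i=1}^nX_i\otimes X_i-\K\Big\|_{HS}^2\le\frac{\E\|X\|^4}{n},
\qquad
\E\|\bar X\|^4\le\frac{3\,\E\|X\|^4}{n^2}.
\end{equation}
For Gaussian $X$ one has $\E\|X\|^4\le3(\tr\K)^2<\infty$.

We also use the max--min principle: the $j$th largest eigenvalue of a compact non-negative operator $\mathscr A$ is
\begin{equation}\label{maxmin}
\lambda_j(\mathscr A)=\max_{\dim F=j}\ \min_{h\in F,\ \|h\|=1}\ip{\mathscr Ah}{h}.
\end{equation}
In particular, $|\lambda_j(\mathscr A)-\lambda_j(\mathscr B)|\le\|\mathscr A-\mathscr B\|_\infty$.

\section{Motivation: A Single Coordinate}\label{motivation}

Suppose that we observe $z=\lambda b+u$, with $\lambda>0$ known, and wish to estimate $b$. The ridge estimate $z/(\lambda+\rho)$ has error $(u-\rho b)/(\lambda+\rho)$, and the unpenalised estimate $z/\lambda$ has error $u/\lambda$. Squaring and subtracting,
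\begin{equation}\label{scalar}
\Big(\frac{z}{\lambda+\rho}-b\Big)^2-\Big(\frac z\lambda-b\Big)^2
=\frac{\rho^2b^2}{(\lambda+\rho)^2}
-\frac{2\rho}{(\lambda+\rho)^2}\,bu
-\frac{\rho(2\lambda+\rho)}{\lambda^2(\lambda+\rho)^2}\,u^2 .
\end{equation}
The fractions multiplying $bu$ and $u^2$ are at most $2\rho/\lambda^2$ and $2\rho/\lambda^3$, respectively. If $\E u$ and $\E u^2$ are both $O(1/n)$, the penalty therefore costs about $\rho^2b^2/\lambda^2$ and saves at most $O(\rho/n)$. For $b\ne0$, it is better dropped once $n\rho$ is large. The functional comparison will turn out to be a sum of $r$ copies of \eqref{scalar}.

\section{The Hybrid Estimator}\label{hybrid}

\subsection{Definition}

Fix an integer $r\ge1$ and a number $\tau\in\{0,1\}$, and put
\[
\mathscr S=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X),\qquad
\hK=\mathscr S+\tau\,\bar X\otimes\bar X,\qquad
\hat C=\frac1n\sum_{i=1}^n(y_i-\bar y)(X_i-\bar X).
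\]
The choice $\tau=1$ gives $\hK=n^{-1}\sum_iX_i\otimes X_i$, as displayed in \cite[Section 4.1]{CP16}. The choice $\tau=0$ matches the least squares criteria of that paper. We treat both at once. Let $(\hat\phi_j)$ be an orthonormal eigenbasis of $\hK$, chosen as a measurable function of the covariates, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots\ge0$.

\begin{definition}[\citet{CP16}]
For $\rho>0$, the Tikhonov and hybrid estimators are
\begin{equation}\label{estimators}
\hat\beta_{TR}=\sum_{j\ge1}\frac{\ip{\hat C}{\hat\phi_j}}{\hat\lambda_j+\rho}\,\hat\phi_j,
\qquad
\hat\beta_{HR}=\sum_{j\le r}\frac{\ip{\hat C}{\hat\phi_j}}{\hat\lambda_j}\,\hat\phi_j
+\sum_{j>r}\frac{\ip{\hat C}{\hat\phi_j}}{\hat\lambda_j+\rho}\,\hat\phi_j .
\end{equation}
\end{definition}

\subsection{Theoretical Properties}

We work under two assumptions.
\begin{itemize}
\item[\textbf{(B1)}] $X$ is Gaussian with mean zero.
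\item[\textbf{(B2)}] $\lambda_r>\lambda_{r+1}$.
\end{itemize}
The second says only that the span of the first $r$ population eigenfunctions is well defined. The size of the gain is governed by
\[
B=\sum_{j=1}^r\frac{\ip{\beta}{\phi_j}^2}{\lambda_j^2}.
\]

\begin{theorem}\label{main}
Assume (B1) and (B2). Let $\beta\in\mathcal H$ be arbitrary, and let $\rho=\rho(n)>0$ tend to zero. Then both risks are finite for all large $n$, and
\[
\MSE(\hat\beta_{TR})-\MSE(\hat\beta_{HR})=\rho^2\{B+o(1)\}+O(\rho/n).
\]
\end{theorem}

\begin{corollary}\label{cp}
Assume (B1) and (B2), and that $\ip{\beta}{\phi_j}\ne0$ for some $j\le r$. Let $\rho\sim cn^{-\gamma}$ with $c>0$ and $0<\gamma<1$. Then $B>0$, and for every $\kappa_0\in(0,c^2B)$,
\begin{equation}\label{domination}
\MSE(\hat\beta_{TR})-\MSE(\hat\beta_{HR})>\kappa_0n^{-2\gamma}
\qquad\text{for all sufficiently large }n.
\end{equation}
\end{corollary}

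\begin{remark}
Corollary \ref{cp} contains Theorem 3 of \cite{CP16}, where $\gamma$ is called $\varepsilon$. That theorem asserts \eqref{domination} for some $\kappa_0>0$. It assumes (B1), the same non-orthogonality condition, and distinct positive eigenvalues, which imply (B2). It further assumes $\lambda_j\asymp j^{-\alpha}$ and $\ip{\beta}{\phi_j}=O(j^{-\eta})$ with $1<\alpha<2\eta$, and
\[
\gamma<\frac{\alpha}{5\alpha-2\eta+2}\quad\text{if }\alpha>\eta-\tfrac12,
\qquad\qquad
\gamma<\frac{\alpha}{3\alpha+1}\quad\text{if }\alpha<\eta-\tfrac12 .
\]
In the first case $5\alpha-2\eta+2>3\alpha+1$, so both thresholds are below $1/3$. The exponents that optimise the rates in Corollary 2 of \cite{CP16} are $\alpha/(\alpha+2\eta)$ and $\alpha/(3\alpha+1)$, respectively. They lie outside the original ranges, and Corollary \ref{cp} covers them.
\end{remark}

\begin{remark}
As in \cite{CP16}, the sample size needed in \eqref{domination} may depend on $\beta$. Some condition on $\beta$ is necessary: when $\beta=0$, identity \eqref{scalar} shows that the Tikhonov loss never exceeds the hybrid loss.
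\end{remark}

The range $\gamma<1$ cannot be extended to its endpoint.

\begin{corollary}\label{sharp}
Assume (B1) and (B2). If $\tau=0$ and $\rho\sim c/n$ with $c>0$, then
\[
n^2\{\MSE(\hat\beta_{TR})-\MSE(\hat\beta_{HR})\}\longrightarrow c^2B-2c\sigma^2\sum_{j=1}^r\lambda_j^{-2}.
\]
The limit is negative when $\sigma>0$ and $c$ is small.
\end{corollary}

\section{The Case of Discretely Observed Functions}\label{discrete}

Let $\mathcal H=L_2[0,1]$, and suppose that the curves are recorded at points $t_p\in[(p-1)/m,p/m]$, $1\le p\le m$. Following \cite[Section 5]{CP16}, replace \eqref{model} by
\[
y=\mu+\frac1m\sum_{p=1}^mX(t_p)\beta(t_p)+\epsilon .
\]
This is model \eqref{model} in $\mathbb R^m$ with inner product $m^{-1}\sum_pv_pw_p$, and with slope $(\beta(t_p))_{p\le m}$. Let $\hat\beta^{(m)}_{TR}$ and $\hat\beta^{(m)}_{HR}$ be the estimators \eqref{estimators} in that space. Their risks there are $m^{-1}\MSE$, where $\MSE$ refers to the Euclidean norm.

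\begin{theorem}\label{grid}
Assume (B1) and (B2), and that $\beta$ and the covariance kernel of $X$ are continuous. If $m\to\infty$ and $\rho\to0$ as $n\to\infty$, then
\[
m^{-1}\{\MSE(\hat\beta^{(m)}_{TR})-\MSE(\hat\beta^{(m)}_{HR})\}=\rho^2\{B+o(1)\}+O(\rho/n).
\]
\end{theorem}

This is an analogue of Theorem 5 of \cite{CP16} under different hypotheses. We assume continuity and an evenly spread grid, and need neither decay conditions nor the restriction $m>\rho^{-2}$.

\section{Proofs of Formal Statements}\label{proofs}

We begin with a lemma that controls the eigenvalues inverted by the hybrid estimator.

\begin{lemma}\label{inverse}
If (B1) holds, $\lambda_r>0$ and $n>r+8$, then $\hat\lambda_r>0$ almost surely and
\[
\big(\E\hat\lambda_r^{-4}\big)^{1/4}\le\frac{n}{n-r-8}\sum_{j=1}^r\lambda_j^{-1}.
\]
\end{lemma}

\begin{proof}
The score vectors $z_j=(\ip{X_i}{\phi_j})_{i\le n}$, $j\le r$, are independent with laws $N(0,\lambda_jI_n)$. Together with $\mathbf 1=(1,\ldots,1)$ they are almost surely linearly independent. Let $D_j$ be the distance from $z_j$ to the span of $\mathbf 1$ and the other $r-1$ score vectors. That span has dimension $r$ and is independent of $z_j$, so $D_j^2\sim\lambda_j\chi^2_{n-r}$.

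Put $M=(\ip{\mathscr S\phi_j}{\phi_k})_{j,k\le r}$. Then $nM$ is the Gram matrix of the centred score vectors, so $M$ is invertible and the Schur complement formula gives $(M^{-1})_{jj}=n/D_j^2$. Since $\hK\succeq\mathscr S$, taking $F=\mathrm{span}\{\phi_1,\ldots,\phi_r\}$ in \eqref{maxmin} shows that $\hat\lambda_r\ge\lambda_{\min}(M)>0$. Hence
\[
\hat\lambda_r^{-1}\le\tr(M^{-1})=\sum_{j=1}^r\frac{n}{D_j^2}.
\]
Now apply Minkowski's inequality and $\E(\chi_k^2)^{-4}=\{(k-2)(k-4)(k-6)(k-8)\}^{-1}\le(k-8)^{-4}$, with $k=n-r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: averaging over the errors.} By \eqref{model},
\[
\hat C=\hK\beta+u,\qquad u=\frac1n\sum_{i=1}^n\epsilon_i(X_i-\bar X)-\tau\ip{\bar X}{\beta}\bar X .
\]
Thus $\ip{\hat C}{\hat\phi_j}=\hat\lambda_jb_j+u_j$, where $b_j=\ip{\beta}{\hat\phi_j}$ and $u_j=\ip{u}{\hat\phi_j}$. Given the covariates, $u_j$ has mean $-\tau\ip{\bar X}{\beta}\ip{\bar X}{\hat\phi_j}$ and variance $\sigma^2\ip{\mathscr S\hat\phi_j}{\hat\phi_j}/n$. Since $\hat\lambda_j=\ip{\mathscr S\hat\phi_j}{\hat\phi_j}+\tau\ip{\bar X}{\hat\phi_j}^2$, it follows that
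\begin{equation}\label{noise}
|b_j\,\E_Xu_j|\le w,\qquad \E_Xu_j^2\le w\hat\lambda_j,
\qquad\text{where } w=\sigma^2/n+\|\beta\|^2\|\bar X\|^2 .
\end{equation}
The estimators \eqref{estimators} have the same coordinates for $j>r$. Parseval's identity and \eqref{scalar}, applied to each $j\le r$, therefore give
\begin{equation}\label{key}
\E_X\|\hat\beta_{TR}-\beta\|^2-\E_X\|\hat\beta_{HR}-\beta\|^2=\rho^2Q_n-R_n,
\qquad Q_n=\sum_{j=1}^r\frac{b_j^2}{(\hat\lambda_j+\rho)^2},
\end{equation}
where $R_n$ collects the conditional means of the last two terms of \eqref{scalar}. By \eqref{noise}, $|R_n|\le4r\rho w\hat\lambda_r^{-2}$. So \eqref{moments} and Lemma \ref{inverse} yield
\[
\E|R_n|\le4r\rho\,(\E w^2)^{1/2}(\E\hat\lambda_r^{-4})^{1/2}=O(\rho/n).
\]
Also $0\le Q_n\le\|\beta\|^2\hat\lambda_r^{-2}$, so $\E Q_n^2=O(1)$. The Tikhonov risk is finite because $\|\hat\beta_{TR}\|\le\|\hat C\|/\rho$ and $\E\|\hat C\|^2<\infty$. By \eqref{key} the hybrid risk is finite too, and the risks differ by $\rho^2\E Q_n+O(\rho/n)$.

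\medskip
\emph{Step 2: $\E Q_n\to B$.} As $Q_n$ is bounded in $L_2$, it suffices to prove convergence in probability. Fix $\lambda_{r+1}<s<t<\lambda_r$ and a continuous function $g$ with $g(x)=0$ for $x\le s$ and $g(x)=1/x$ for $x\ge t$. By \eqref{moments}, $\|\hK-\K\|_\infty\to0$ in probability. With probability tending to one, we thus have $\hat\lambda_{r+1}+\rho<s$ and $\hat\lambda_r>t$, and on this event
\[
Q_n=\|g(\hK+\rho\mathscr I)\beta\|^2 .
\]
The map $\mathscr A\mapsto g(\mathscr A)$ is norm continuous on bounded self-adjoint operators: this is clear for polynomials, and follows for $g$ by Weierstrass approximation on a compact interval. Hence $Q_n\to\|g(\K)\beta\|^2=B$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cp}]
One summand of $B$ is positive, so $B>0$. Since $\gamma<1$, we have $\rho/n=o(\rho^2)$. By Theorem \ref{main}, $n^{2\gamma}$ times the risk difference converges to $c^2B>\kappa_0$.
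\end{proof}

This completes the proof of the theorem of Chakraborty and Panaretos. The remaining arguments concern the extensions.

\begin{proof}[Proof of Corollary \ref{sharp}]
When $\tau=0$, we have $\E_Xu_j=0$ and $\E_Xu_j^2=\sigma^2\hat\lambda_j/n$. Thus, in \eqref{key},
\[
R_n=\frac{\sigma^2\rho}{n}\sum_{j=1}^r\frac{2\hat\lambda_j+\rho}{\hat\lambda_j(\hat\lambda_j+\rho)^2}.
\]
The $j$th summand tends to $2\lambda_j^{-2}$ in probability. It is at most $2\hat\lambda_r^{-2}$, so by Lemma \ref{inverse} its mean has the same limit. Take expectations in \eqref{key} and use $\E Q_n\to B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{grid}]
Identify $v\in\mathbb R^m$ with the step function equal to $v_p$ on $[(p-1)/m,p/m)$. This is an isometry into $L_2[0,1]$ for the inner product of Section \ref{discrete}. It turns the discrete model into \eqref{model}, with a centred Gaussian covariate of covariance $\K_m$ and a slope $\beta_m$. By uniform continuity, $\|\K_m-\K\|_{HS}\to0$ and $\|\beta_m-\beta\|\to0$. Moreover, $\tr\K_m$ is at most the maximum of the kernel.

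In particular $\lambda_j(\K_m)\to\lambda_j$, so the bounds in \eqref{moments} and Lemma \ref{inverse} are uniform for large $m$. Step 1 above therefore applies with $\beta_m$ in place of $\beta$. We still have $\|\hK-\K\|_\infty\to0$ in probability. As in Step 2, $Q_n$ equals $\|g(\hK+\rho\mathscr I)\beta_m\|^2$ with probability tending to one, and so $\E Q_n\to B$.
\end{proof}

\section{Appendix}

\subsection*{Non-Gaussian Covariates}

\citet[Section 4.2]{CP16} remark that Gaussianity can be replaced by sixteen moments together with a factorisation of the mixed moments of the scores. Our proof of Theorem \ref{main} uses (B1) only through $\E X=0$, $\E\|X\|^4<\infty$ and $\E\hat\lambda_r^{-4}=O(1)$. Four moments are enough for these, in the following form.

\begin{itemize}
\item[\textbf{(B1')}] $X$ is centred and square integrable, and $\lambda_j\ge c_0j^{-\alpha}$ for all $j$, for some $c_0,\alpha>0$. The scores $V_j=\lambda_j^{-1/2}\ip{X}{\phi_j}$ satisfy $\E V_j^4\le L<\infty$, and $\E(V_j^2V_l^2)=1$ for $j\ne l$.
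\end{itemize}

\begin{lemma}
Under (B1'), $\E\|X\|^4<\infty$ and $\E\hat\lambda_r^{-4}=O(1)$ as $n\to\infty$. Hence Theorem \ref{main} and Corollaries \ref{cp} and \ref{sharp} hold with (B1') in place of (B1).
\end{lemma}

\begin{proof}
Note that $L\ge1$ and $\E\|X\|^4=\E(\sum_j\lambda_jV_j^2)^2\le L(\tr\K)^2$. Put $q=r+1$ and $d_0=\lceil16q^2L\rceil$, and let $n\ge q$. For an integer $d\ge d_0$, let $v_i\in\mathbb R^d$ consist of the first $d$ scores of $X_i$. Form $k=\lfloor n/q\rfloor\ge n/(2q)$ disjoint groups of $q$ of these vectors. Call a group good if its Gram matrix $G$ satisfies $G\succeq(d/2)I_q$.

Each entry of $G/d-I_q$ has second moment at most $L/d$. By Markov's inequality, a group fails to be good with probability at most $4q^2L/d$. The groups are independent, so a union bound over subsets shows that the number $N$ of good groups satisfies
\[
\mathbb P(N<k/2)\le2^k(4q^2L/d)^{k/2}\le(d_0/d)^{k/2}.
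\]

Suppose that $N\ge k/2$. The sum of $v_iv_i^\top$ over a good group dominates $d/2$ times an orthogonal projection of rank $q$. A sum of $N$ such projections has $d$ eigenvalues in $[0,N]$ with total $qN$, so its $q$th eigenvalue is at least $N/d$. Consequently, for all $a$ in some $q$-dimensional subspace of $\mathbb R^d$,
\[
\frac1n\sum_{i=1}^n(v_i^\top a)^2\ge\frac{N}{2n}|a|^2\ge\frac{|a|^2}{8q}.
\]
For $h=\sum_{j\le d}a_j\lambda_j^{-1/2}\phi_j$ we have $\ip{X_i}{h}=v_i^\top a$ and $|a|^2\ge\lambda_d\|h\|^2$. Those $h$ that are also orthogonal to $\bar X$ form a space of dimension at least $r$, on which the left side above equals $\ip{\hK h}{h}$. By \eqref{maxmin}, $\hat\lambda_r\ge\lambda_d/(8q)$.

Take $d=2^sd_0$ for $s=0,1,\ldots$, and put $A=8qd_0^\alpha/c_0$. We have shown that $\mathbb P(\hat\lambda_r<A^{-1}2^{-\alpha s})\le2^{-sk/2}$. Thus $\hat\lambda_r>0$ almost surely, and
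\[
\E\hat\lambda_r^{-4}\le A^4\Big(1+\sum_{s\ge0}2^{4\alpha(s+1)-sk/2}\Big),
\]
which is bounded uniformly over $k\ge8\alpha+2$.
\end{proof}

\end{document}
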